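# The Reach of Instability: A Chaos Theorem for Strategic Publishers under Softmax Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Publishers who compete for exposure may keep editing their documents without ever settling. We ask where their edits can take the corpus. We use the publishers' game of Madmon, Pipano, Reinman and Tennenholtz, with squared Euclidean distance, embedding dimension at least two, and no initial document equal to the information need. Under softmax ranking, at every temperature and in every such game, strictly profitable edits lead from any non-equilibrium profile to any interior profile. This follows from a trichotomy for anonymous analytic rankings by relevance: on an open set of profiles of full measure, motion is locally constrained by one score per publisher, by a single potential, or by nothing. With three or more publishers, no coordination is needed. From any starting distribution with a density, many random edits of sufficiently small profit bring the softmax corpus close to uniform noise. Finally, in a fixed game with small inverse temperature $\beta$, the profit threshold needed to stop all cycles has order exactly $\beta^3$.

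## 1 Introduction

A search engine affects which documents get written, since publishers revise their content to gain exposure. Madmon et al. [10] model this as a game in an embedding space, where each publisher weighs exposure against distance from an initial document. The effect of a textual edit on an embedding is hard to predict. They therefore seek guarantees that hold for *every* sequence of profitable edits.

Their **linear ranking function** has such a guarantee. Their **softmax ranking function** converges in all their simulations, although they exhibit one game with a cycle of four small edits at $\beta=5$. They hypothesize that every $\beta$ admits some game in which convergence fails.

The existence of a cycle says little about the harm it does. If profitable edits could only circle near an equilibrium, a designer might reasonably ignore them. This paper asks: *which corpora can profitable edits produce?*

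We assume squared Euclidean distance, dimension $k\ge2$, and initial documents different from the information need. For softmax, the answer is then **every interior corpus**. This holds from every non-equilibrium start, for every $\beta>0$, every number $n\ge 2$ of publishers and every cost factor (Theorem 2). In particular, users' welfare can be held forever arbitrarily near its minimum. The reason is an eight-step pattern that leaves two publishers with a surplus of exposure gains, which they can spend on moving anywhere.

More generally, every anonymous analytic ranking by relevance has one of **three types** (Theorem 1). We call a profile regular if each document is interior and off the line through the information need and its initial document.

- For separable functions, each publisher must raise her own score.
- For other potential functions, the potential is the only local constraint among regular profiles.
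- For all remaining functions, there is no constraint among regular profiles.

We then measure the effect for softmax. In a fixed game, as $\beta\to0$, passing between two regular profiles with a drop in publishers' welfare takes $\Theta(\beta^{-3})$ edits (Theorem 3). Lastly, for $n\ge3$, **random edits** with small profit drive any starting density toward the uniform distribution, when the profit tends to zero before the number of edits grows (Theorem 4).

**Paper organization.** §2 discusses related work, and §3 and §4 fix terminology and the model. §5 determines the reachable profiles, §6 treats random edits, and §7 concludes. Three auxiliary lemmas are proved in the Appendix.

## 2 Related Work

Work on strategic content creation usually establishes stability through a potential function [2, 3, 10, 14, 16], or through convergence of no-regret learning [11]. The negative results closest to ours exhibit cycles in particular games. Besides [10], Dekel et al. [6] do so for softmax attribution in generative search, for all sufficiently large $\beta$. Ewerhart [8] gives local necessary conditions for ordinal potentials in smooth games. These works concern whether cycles exist, whereas we determine where improvement paths lead.

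Johnston et al. [9] study a similar reachability property in finite games. Among generic games with a pure equilibrium, many players, and two or three actions each, they show that typically every non-equilibrium profile reaches every profile that has an incoming best response. Our games are continuous and highly structured, and our result holds in each of them.

The closest idea comes from voting. McKelvey [12] and Schofield [15] showed that sequences of majority votes can lead almost anywhere in a multidimensional policy space, and we borrow the name "chaos theorem" from that literature. Generating new directions from small loops is the idea behind the theorems of Chow [5] and of Ambrose and Singer [1]. We prove directly what we need. Theorem 3(i) uses the near-potential method of Candogan et al. [4]. Theorem 4 uses the view of resampling as iterated conditional expectation [7].

## 3 Preliminaries

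Consider a game with players $1,\dots,n$, profile space $X$ and utilities $u_i$. An **edit** changes the action of one player, and its **profit** is the change in her utility. An **improvement path** is a finite, possibly empty, sequence of edits with positive profit. A profile is a **pure Nash equilibrium** (PNE) if it admits no profitable edit.

**Definition 1.** A profile $y$ is **reachable** from $x$ if an improvement path leads from $x$ to $y$. It is reachable **inside** $V\subseteq X$ if the path can be kept in $V$.

An **$\varepsilon$-better response dynamics** makes edits of profit greater than $\varepsilon$ as long as one exists. It **converges** if it stops. An **exact potential** [13] is a function $\phi$ whose change under each edit equals that edit's profit.

On $\mathbb R^n$, we write $\|\cdot\|$ for the maximum norm, $e_i$ for the unit vectors and $\mathbf 1$ for their sum. Vector inequalities are coordinatewise.

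## 4 The Model

There are $n\ge2$ publishers. Publisher $i$ has an initial document $x_0^i$ and chooses a document $x_i$, both in $[0,1]^k$. The information need is $x^*\in[0,1]^k$ and the cost factor is $\lambda>0$. Throughout, we assume

$$k\ge2,\qquad d(a,b)=\tfrac1k\|a-b\|_2^2,\qquad x_0^i\ne x^*\ \text{ for all } i .$$

Write $t_i=d(x_i,x^*)$ for the **distance** of a document and $c_i=\lambda d(x_i,x_0^i)$ for its **cost**. A ranking function $R$ maps $t\in[0,1]^n$ to a probability vector of exposures. The utilities, the publishers' welfare and the users' welfare are

$$u_i=R_i(t)-c_i,\qquad \mathcal U=1-\sum_i c_i,\qquad \mathcal V=1-\sum_i t_iR_i(t).$$

**Definition 2.** A ranking function is **analytic** if $R(t)=F(z)$ with $z_i=g(t_i)$, where:

- $g$ is continuously differentiable on $[0,1]$, with $g'<0$;
- $F$ is continuous on $[g(1),g(0)]^n$ and real-analytic in its interior;
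- $F$ is anonymous, meaning that permuting its inputs permutes its outputs.

It is **decreasing proportional** if, in addition, $g>0$ and $F_i(z)=z_i/S$, where $S=\sum_j z_j$.

Softmax is the decreasing proportional function with $g(t)=e^{-\beta t}$. The linear ranking function $R_i=\frac1n+a\bigl(\frac1{n-1}\sum_{j\ne i}t_j-t_i\bigr)$, with $0<a\le\frac1n$, is also analytic.

Let $\ell_i$ be the line through $x^*$ and $x_0^i$. A document of publisher $i$ is **regular** if it lies in $(0,1)^k\setminus\ell_i$. A profile is regular if all its documents are. Regular profiles form an open set of full measure.

## 5 Ranking Functions and Reachable Profiles

### 5.1 Distances, Costs and Walks

Utilities depend on $x_i$ only through $\pi_i(x_i)=(t_i,c_i)$. At a regular document, these two numbers can be varied independently.

**Lemma 1.** *Let $V_i\subseteq(0,1)^k$ be nonempty, open and convex. Then $\pi_i$ is a submersion on $V_i\setminus\ell_i$, and $D_i=\pi_i(V_i\setminus\ell_i)$ is open and connected in $\mathbb R^2$.*

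We can thus argue in $V$'s image $D=\prod_iD_i$, where $V=\prod_iV_i$, and write points of $D$ as $(t,c)$. Let $x,y\in V$ be regular. An improvement path in $D$ from $\pi(x)$ to $\pi(y)$ in which every publisher moves yields one from $x$ to $y$ inside $V$. At each edit we choose a preimage, and at publisher $i$'s last edit we choose $y_i$.

A **walk** is a finite sequence of distance vectors. Each step has a designated mover, and only her coordinate may change. The **partial gain** $G^s\in\mathbb R^n$ records, for each publisher, the sum of her exposure changes over her own steps among the first $s$. The **gain** is the last partial gain. The **direct walk** from $t$ to $t'$ lets publishers $1,\dots,n$ replace $t_i$ by $t_i'$ in turn.

A **cell** consists of an open box $T$, a vector $\bar c$ and a number $\rho>0$ such that $T\times\{\|c-\bar c\|<8\rho\}\subseteq D$. Its **core** is $T\times\{\|c-\bar c\|<\rho/8\}$.

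**Lemma 2.** *Let $(t,c)$ and $(t',c')$ lie in the core of a cell. Take a walk in $T$ from $t$ to $t'$ in which publisher $i$ moves $m_i\ge1$ times and all partial gains have norm at most $3\rho$. Suppose its gain $G$ satisfies $\sigma:=G-(c'-c)>0$. Then there is an improvement path in $D$ from $(t,c)$ to $(t',c')$, with the same movers, in which each edit of publisher $i$ has profit $\sigma_i/m_i$.*

*Proof.* Let $m_i(s)$ count her moves among the first $s$ steps. After step $s$, give her the cost

$$c_i^s=c_i+G_i^s-\frac{m_i(s)}{m_i}\,\sigma_i .$$

Only the mover's cost changes, her profit is $\sigma_i/m_i$, and the final cost vector is $c'$. Since $\sigma_i\le3\rho+\rho/4$, we have $|c_i^s-\bar c_i|<8\rho$. So the path stays in $D$. ∎

### 5.2 The Three Types of Ranking Functions

**Theorem 1.** *Every analytic ranking function has exactly one of the following types.*

*(a) **Separable.** We have $R_i(t)=f_i(t_i)+h_i(t_{-i})$ for all $i$. In every game, put $\psi_i=f_i(t_i)-c_i$. Then $y$ is reachable from $x$ if and only if, for each $i$, either $y_i=x_i$ or $\psi_i(y_i)>\psi_i(x_i)$.*

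*(b) **Potential, but not separable.** Every game has an exact potential $\phi$. Every neighborhood $V$ of a regular profile contains a neighborhood $V'$ of it with the following property: for distinct $x,y\in V'$, the profile $y$ is reachable from $x$ inside $V$ if and only if $\phi(y)>\phi(x)$.*

*(c) **Chaotic.** In every game, and for every product $V$ of open convex subsets of $(0,1)^k$, each regular profile in $V$ is reachable inside $V$ from each other one.*

*Proof.* Types (a) and (b) have exact potentials, which rule out the cycles of type (c). So the types are mutually exclusive.

For $i\ne j$ and interior $z$, define

$$K_{ij}(z)=\partial_i\partial_jF_j(z)\,e_j-\partial_i\partial_jF_i(z)\,e_i ,$$

and let $H$ be the span of all these vectors. By anonymity, $H$ is invariant under permutations of the coordinates.

If $H$ contains a vector with nonzero coordinate sum, averaging over permutations gives $\mathbf 1\in H$. If $H$ contains a nonconstant vector, subtracting a transposed copy gives some $e_i-e_j\in H$, and hence $\mathbf 1^\perp\subseteq H$. Therefore $H=\{0\}$, or $H=\mathbf 1^\perp$, or $\mathbf 1\in H$.

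*Case $H=\{0\}$.* Here $\partial_iF_i$ depends only on $z_i$, so $R$ is separable. The profit of an edit by $i$ is the change in $\psi_i$. This gives (a).

For the other two cases we use an auxiliary lemma.

**Lemma 3.** *Let $T\subseteq(0,1)^n$ be an open box, $t\in T$, $v\in H$ and $\eta>0$. Some closed walk in $T$ based at $t$ has gain within $\eta$ of $v$, and all its partial gains have norm at most $\|v\|+\eta$.*

Fix a product $V$ of open convex sets, with image $D$. Each point of $D$ lies in the core of a cell on whose box every $R_i$ varies by less than $\rho/4$. Take $p=(t,c)$ and $p'=(t',c')$ in such a core. Let $G$ be the gain of the direct walk from $t$ to $t'$, and put $\Delta=G-(c'-c)$. Then $\|\Delta\|<\rho/2$. We claim:

> (∗) If some $v\in H$ has $\|v\|\le\rho$ and $\Delta+v>0$, then an improvement path in $D$, in which everyone moves, leads from $p$ to $p'$.

Indeed, follow the direct walk by the closed walk of Lemma 3 based at $t'$, with $\eta$ smaller than $\rho$ and than every coordinate of $\Delta+v$. The partial gains are below $3\rho$, and the total gain exceeds $c'-c$. So Lemma 2 applies.

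*Case $\mathbf 1\in H$.* With $v=\rho\mathbf 1$, (∗) joins any two points of the core. The cores are open and cover the connected set $D$. Hence finitely many such paths join any two points of $D$. This gives (c).

*Case $H=\mathbf 1^\perp$.* The function is not separable, since separability forces $H=\{0\}$. The identities $\mathbf 1\cdot K_{ij}=0$ say that $\sum_i\partial_iF_i\,dz_i$ is a closed form, so it equals $d\Phi$ for some $\Phi$. Differences of $\Phi$ are coordinate sums of gains of direct walks, so $\Phi$ extends continuously to the closed box. Thus $\phi=\Phi-\sum_ic_i$ is an exact potential, and "only if" follows.

For "if", shrink $V$ to a product of open convex sets around the given regular profile. Let $V'$ consist of its regular profiles that map into one core containing that profile's image. The mean $\bar\Delta$ of the coordinates of $\Delta$ equals $(\phi(y)-\phi(x))/n$. When it is positive, (∗) applies with $v=\bar\Delta\mathbf 1-\Delta$. This gives (b). ∎

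The set $V$ in (c) can be arbitrarily small. By chaining small boxes, arbitrarily small profitable edits can therefore follow any continuous curve of profiles as closely as desired.

The linear ranking function has type (a). For $n\ge3$, an example of type (b) is $R_i=\frac1n+\frac1n\bigl(q_i-\frac1n\sum_jq_j\bigr)$ with $q_i=\prod_{l\ne i}t_l$. Here $\Phi=-n^{-2}\sum_jq_j$.

### 5.3 The Softmax and Proportional Ranking Functions

For proportional functions, a closed walk with a surplus can be written down explicitly. Fix $z$, two publishers $i\ne j$ and a small $a>0$. Let $(\xi,\zeta)$ denote the point $z+a\xi e_i+a\zeta e_j$. The **figure eight** is the walk

$$(0,0)\to(0,1)\to(-1,1)\to(-1,0)\to(0,0)\to(1,0)\to(1,-1)\to(0,-1)\to(0,0).$$

**Observation 1.** *Under a decreasing proportional ranking function, the figure eight has gain $\gamma(e_i+e_j)$, where*

$$\gamma=\frac{2a^3}{S(S^2-a^2)}>0 .$$

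*Proof.* Merging publisher $i$'s two consecutive moves, her gain is

$$\Bigl(\frac{z_i-a}{S}-\frac{z_i}{S+a}\Bigr)+\Bigl(\frac{z_i+a}{S+a}-\frac{z_i-a}{S-a}\Bigr)+\Bigl(\frac{z_i}{S-a}-\frac{z_i+a}{S}\Bigr)=\frac a{S+a}+\frac a{S-a}-\frac{2a}S=\gamma .$$

Publisher $j$'s gain consists of the same three brackets with $z_j$ in place of $z_i$. ∎

**Theorem 2.** *Every decreasing proportional ranking function, including softmax with any $\beta>0$, is chaotic. In every game it induces, every profile in $((0,1)^k)^n$ is reachable from every profile that is not a PNE. The initial profile $x_0$ is never a PNE.*

*Proof.* In types (a) and (b), the coordinates of the gain of a closed walk sum to zero. Observation 1 excludes both types. It remains to handle starts and targets that are not regular.

*Best responses.* Projecting a document outside the segment $[x^*,x_0^j]$ onto that segment strictly reduces both its distance and its cost [10, Appendix A]. So any best response of publisher $j$ has the form $x^*+s(x_0^j-x^*)$ with $s\in[0,1]$. Put $b=d(x_0^j,x^*)>0$ and $A=\sum_{l\ne j}z_l$. The derivative of her utility in $s$ is

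$$2b\left[\,s\,g'(bs^2)\,\frac{A}{(g(bs^2)+A)^2}+\lambda(1-s)\right].$$

It is positive at $s=0$ and negative at $s=1$. In particular, $x_0$ is not a PNE. At a best response the derivative vanishes and $0<s<1$, which determines $A/(g(bs^2)+A)^2$. Hence a given document is a best response for at most two values of $A$.

*The start.* Let $x$ not be a PNE. A publisher's profitable documents form a relatively open set, so anyone who has a profitable edit has one to a regular document. Among the profiles reachable from $x$, choose $x'$ with the most regular documents. At least one of them, say $x_i'$, is regular.

Suppose some $x_j'$ is not regular. By Lemma 1, publisher $i$ has profitable edits to regular documents realizing every distance in an open interval: she lowers her cost by a small fixed amount and varies her distance very slightly. By maximality, $j$ has no profitable edit after any of these. Then $x_j'$ is a best response for an interval of values of $A$, a contradiction. So $x'$ is regular.

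*The target.* Let $y$ be interior. Shift each $y_i\in\ell_i$ slightly, perpendicular to $\ell_i$, to obtain a regular profile $y'$. Undoing a shift reduces both distance and cost, so it is profitable whatever the others publish. Thus $y$ is reachable from $y'$. By Theorem 1(c), $y'$ is reachable from $x'$. ∎

**Corollary 1.** *Fix a game with a decreasing proportional ranking function, a profile $y$ and $\delta>0$. For all sufficiently small $\varepsilon>0$, there are two non-convergent $\varepsilon$-better response dynamics starting at $x_0$. One comes within $\delta$ of every profile infinitely often. The other eventually stays within $\delta$ of $y$.*

*Proof.* For the first, reach a finite $\delta$-net of at least two regular profiles and tour it periodically. For the second, reach a small open box within $\delta$ of $y$ and shuttle inside it between two regular profiles. Each dynamics uses finitely many distinct edits. Take $\varepsilon$ below all their profits. ∎

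The hypothesis of [10] that every $\beta$ admits a non-convergent game follows. Indeed, every game in our model is such a game for small enough $\varepsilon$.

**Example 1.** The running example of [10] has $n=k=2$, $\lambda=1$, $x^*=(0.358,0.908)$, $x_0^1=(0.950,0.035)$ and $x_0^2=(0.933,0.773)$. The initial distances are about $0.556$ and $0.174$.

Under linear ranking, Theorem 1(a) shows that no publisher starting at $x_0$ ever exceeds her initial distance. The closer document gets at least half the exposure, so $\mathcal V>0.63$ along every dynamics from $x_0$. Under softmax with any $\beta$, some dynamics from $x_0$ brings both documents near the corner $(1,0)$, whose distance is about $0.618$. It then keeps $\mathcal V<0.39$ forever.

### 5.4 The Effect of the Inverse Temperature

Lowering $\beta$ leaves the reachable interior profiles unchanged, but it slows the motion down.

**Theorem 3.** *Consider softmax ranking, and put $\theta=\beta(e^\beta-1)^2/n^2$.*

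*(i) If $\varepsilon>\theta$, every $\varepsilon$-better response dynamics converges. Every improvement path from $x$ to $y$ has at least $(\mathcal U(x)-\mathcal U(y)-\beta)/\theta$ edits.*

*(ii) Fix all parameters except $\beta$, and fix regular profiles $x,y$. There is a constant $C$ such that, for all sufficiently small $\beta$, some path from $x$ to $y$ has at most $C\beta^{-3}$ edits, each with profit at least $\beta^3/C$.*

*Proof.* (i) Define

$$\Phi(t)=\Bigl(1-\frac2n\Bigr)\log\sum_je^{-\beta t_j}-\frac{\beta}{n^2}\sum_jt_j .$$

This function varies by at most $\beta$ on $[0,1]^n$. Differentiating in $t_i$ gives $\partial_iR_i=-\beta R_i(1-R_i)$, and so

$$\partial_iR_i-\partial_i\Phi=\beta\,(R_i-1/n)^2\in[0,\theta].$$

The upper bound holds because $e^{-\beta}/n\le R_i\le e^\beta/n$. Hence each edit raises the bounded function $\Phi+\mathcal U$ by at least its profit minus $\theta$. Both claims follow.

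(ii) Let $D$ be the image of all regular profiles. It does not depend on $\beta$. Consider cells whose box $T$ is a cube of some radius $2\tau$, and restrict each core to the concentric cube of radius $\tau$. These smaller cores still cover $D$. By connectedness, a finite chain, independent of $\beta$, joins $\pi(x)$ to $\pi(y)$ with consecutive points in a common smaller core. It suffices to treat one consecutive pair $(t,c),(t',c')$.

Let $\beta\le1$ and $a=\beta\tau/3$. Since $|g'|\ge\beta/e$, every figure eight of size $a$ based at $t'$ stays in $T$. Since $n/e\le S\le n$, its gain parameter is $\gamma=\Theta(\beta^3)$.

Let a *round* consist of the figure eights of the pairs $(1,2),\dots,(n-1,n),(n,1)$. In a round, each publisher moves eight times and gains $2\gamma$. Take the direct walk from $t$ to $t'$, followed by $M=\lceil\rho/(2\gamma)\rceil$ rounds.

A step changes the mover's exposure by at most $\beta$. So for small $\beta$, all partial gains have norm at most $\rho+2\gamma+9\beta\le3\rho$, and $\sigma_i\ge\rho-\beta-\rho/4\ge\rho/2$. Lemma 2 gives $n(8M+1)=O(\beta^{-3})$ edits, each with profit $\Omega(\beta^3)$. ∎

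Thus, in a fixed game as $\beta\to0$, the shortest improvement path between regular profiles with $\mathcal U(y)<\mathcal U(x)$ has $\Theta(\beta^{-3})$ edits. Applying (ii) in both directions shows that the supremum of the values $\varepsilon$ permitting non-convergence is $\Theta(\beta^3)$.

## 6 Random Learning Dynamics

The paths above are chosen deliberately. We now consider publishers who make edits that are just worth making and are otherwise arbitrary.

**Definition 3.** In the **random $\varepsilon$-dynamics**, a publisher is drawn uniformly at each step. She draws her new document uniformly from those with profit in $(\varepsilon,2\varepsilon)$. If this set has measure zero, she passes.

**Theorem 4.** *Let $n\ge3$ and let the ranking function be chaotic, for example softmax with any $\beta>0$. If the starting profile $x^{(0)}$ has a density, then the random $\varepsilon$-dynamics satisfies*

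$$\lim_{m\to\infty}\ \lim_{\varepsilon\to0}\ \bigl\|\operatorname{Law}(x^{(m)})-\operatorname{Uniform}(X)\bigr\|_{TV}=0 .$$

*Proof.* Equip $X$ with the uniform distribution. Let $E_i$ be conditional expectation given $(x_{-i},u_i(x))$. Let $Q_{i,\varepsilon}$ be the operator on densities describing one turn of publisher $i$.

**Lemma 4.** *For every density $f$, $Q_{i,\varepsilon}f\to E_if$ in $L^1$ as $\varepsilon\to0$.*

The operators $Q_{i,\varepsilon}$ are $L^1$ contractions. By induction, the density of $x^{(m)}$ therefore tends to $P^mf$, where $P=\frac1n\sum_iE_i$ and $f$ is the starting density.

On $L^2$, the operator $P$ is an average of orthogonal projections. By the spectral theorem, $P^m$ converges strongly to the projection onto the functions fixed by every $E_i$. We show that these functions are constant. Since $L^2$ is dense in $L^1$ and $P$ is an $L^1$ contraction, this gives $P^mf\to1$ in $L^1$, as required.

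*Reduction to distances and costs.* Let $h$ be fixed by every $E_i$. Replacing it by $\arctan h$, we may assume it is bounded. For each $j$, it is a function of $(x_{-j},u_j)$. So it is unchanged by averaging over $x_j$ conditionally on $\pi_j(x_j)$. The documents are independent, so performing all these averages shows that $h$ is a function of $(z,c)$. Performing those with $j\ne i$ shows that it is a function of

$$(z_{-i},\ c_{-i},\ F_i(z)-c_i).$$

Let $D$ be the image of the regular profiles, in coordinates $(z,c)$. By Lemma 1, the law of $(z,c)$ has the same null sets as Lebesgue measure on $D$. Hence, in the sense of distributions on $D$,

$$Y_ih=0,\qquad\text{where } Y_i=\partial_{z_i}+(\partial_iF_i)\,\partial_{c_i}.$$

*Commutators.* All iterated commutators of the $Y_i$ also annihilate $h$. For any smooth vector function $A(z)$, direct computation gives

$$[Y_i,Y_j]=K_{ij}\cdot\nabla_c,\qquad [Y_l,\,A\cdot\nabla_c]=(\partial_lA)\cdot\nabla_c .$$

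So $(\partial^\alpha K_{ij})\cdot\nabla_ch=0$ for every multi-index $\alpha$.

The function is chaotic, so $\mathbf 1\in H$ and some $K_{ij}(z)$ is nonzero. As $n\ge3$, that vector has a zero coordinate and is nonconstant. The proof of Theorem 1 then gives $H=\mathbb R^n$.

At each $z$, the vectors $\partial^\alpha K_{ij}(z)$ span $\mathbb R^n$. Otherwise some $w\ne0$ would be orthogonal to all of them, and analyticity would give $w\perp H$. Choose $n$ of these vectors that form a basis at $z$, and hence nearby. Inverting the resulting smooth matrix gives $\nabla_ch=0$. Then $Y_ih=0$ gives $\nabla_zh=0$. Since $D$ is connected, $h$ is constant. ∎

In this limit, both expected welfare measures approach their values for $n$ independent, uniformly random documents. The start may be concentrated arbitrarily near an equilibrium, and the total profit of all edits, at most $2m\varepsilon$, vanishes. Under linear ranking, in contrast, the strictly concave potential keeps a corpus that starts near the equilibrium close to it forever.

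The condition $n\ge3$ is needed. For two publishers, each step changes $R_1-c_1+c_2$ by at most $2\varepsilon$, so this quantity is conserved in the limit.

## 7 Discussion

Under softmax ranking, knowing that every edit is profitable places no restriction on which interior corpus arises from a non-equilibrium start. This is consistent with the simulations of [10], where each publisher takes the *best* step from a fixed menu. It shows that their favorable welfare results depend on how the edits are selected.

**The role of the dimension.** Documents outside the segment $[x^*,x_0^i]$ are strictly dominated, which suggests that the game is essentially one-dimensional [10, Appendix C]. A dominated document can nevertheless be a better response, and our paths rely on this.

For $k=1$, Theorem 2 is false. Take $x^*=0$, $x_0^i=1/4$ and $\lambda=16$. From $[1/4,2/3]$, moving right worsens both distance and cost. From $[0,1/4]$, moving beyond $2/3$ raises the cost by more than $1$. So no publisher ever leaves $[0,2/3]$.

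**Limitations and future work.** Theorems 1 and 2 describe what is possible when both the edits and their order can be chosen. Theorem 4 removes this freedom, but its order of limits matters. For fixed $\varepsilon$, the process may eventually stop, and we give no mixing rate. Finding how long the noisy phase lasts is a natural next step.

The trichotomy also uses analyticity. A piecewise linear function can be separable in one region without being separable globally, and we do not determine the reachable profiles for such functions.

## Appendix: Proofs of the Auxiliary Lemmas

*Proof of Lemma 1.* The gradients of $t_i$ and $c_i$ are positive multiples of $x_i-x^*$ and $x_i-x_0^i$. They are linearly independent off $\ell_i$. So $\pi_i$ is a submersion there, and $D_i$ is open.

The set $V_i\setminus\ell_i$ is connected unless $k=2$ and $\ell_i$ meets $V_i$. In that case it has two convex components. Near a point of $V_i\cap\ell_i$, these contain two documents that are mirror images across $\ell_i$. Such documents have the same distance and cost. The images of the two components therefore intersect, and $D_i$ is connected. ∎

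*Proof of Lemma 3.* Shrink $T$ around $t$ so that every $R_i$ varies on it by less than $\eta/(2n(2n+4))$. We work in the coordinates $z$.

A vector orthogonal to all the $K_{ij}$ on an open set is orthogonal to them everywhere, by analyticity. Their values on the image of $T$ therefore span $H$, and we can write

$$v=\sum_{l=1}^{L}\alpha_lK_{i_lj_l}(z^l),\qquad L\le n,$$

with each $z^l$ in that image.

For small $s>0$ and each $l$, form the following closed walk. Go directly from the base point to $z^l$. Make four steps, changing $z_{i_l}$ by $\alpha_ls$, then $z_{j_l}$ by $s$, then $z_{i_l}$ by $-\alpha_ls$, then $z_{j_l}$ by $-s$. Finally, retrace the direct walk.

The outward and return gains cancel exactly. Around the rectangle, $i_l$ gains minus the mixed second difference of $F_{i_l}$, and $j_l$ gains the mixed second difference of $F_{j_l}$. The gain is thus $s^2\alpha_lK_{i_lj_l}(z^l)+o(s^2)$.

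Concatenate these $L$ walks into a round. It has gain $s^2(v+o(1))$ and at most $n(2n+4)$ steps, so its partial gains have norm below $\eta/2$. Take $s=M^{-1/2}$ and repeat the round $M$ times. For large $M$, the total gain is within $\eta/2$ of $v$. Each partial gain is a fraction of that total plus a partial gain of one round, so its norm is at most $\|v\|+\eta$. ∎

*Proof of Lemma 4.* Fix $x_{-i}$ for which $f(\cdot,x_{-i})$ is integrable, and write $u=u_i(\cdot,x_{-i})$. By Lemma 1, $(t_i,c_i)$ has a density when $x_i$ is uniform. Hence $u=R_i(t)-c_i$ has a density $\mu$. Let $\chi$ be the density of $u$ under the measure $f(\cdot,x_{-i})\,dx_i$. Then $E_if=\chi(u)/\mu(u)$ almost everywhere on this fiber.

Let $f_\varepsilon$ be the part of $Q_{i,\varepsilon}f$ coming from publishers who do not pass. At a document with utility $v$, it equals

$$\int_{v-2\varepsilon}^{v-\varepsilon}\frac{\chi(s)}{\int_{s+\varepsilon}^{s+2\varepsilon}\mu}\,ds ,$$

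where the integrand is zero if its denominator is.

For almost every document, $v$ is a Lebesgue point of both $\mu$ and $\chi$, and $\mu(v)>0$. Each inner interval has length $\varepsilon$ and lies in $[v-\varepsilon,v+\varepsilon]$. The denominator is therefore $\varepsilon(\mu(v)+o(1))$, uniformly in $s$. It follows that $f_\varepsilon\to E_if$ almost everywhere on $X$.

Since $\int f_\varepsilon\le1=\int E_if$, dominated convergence gives

$$\|f_\varepsilon-E_if\|_1\le2\int(E_if-f_\varepsilon)_+\to0 .$$

The remaining part of $Q_{i,\varepsilon}f$ has mass $1-\int f_\varepsilon$, which also tends to zero. ∎
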